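# The benefit of law-making by lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a political equilibrium of a multi-player mean-payoff game, a dictator lays down strategies from which none of the other players, her followers, wants to deviate. For pure strategies, Gupta and Schewe showed that optimal political equilibria exist and can be computed. We ask what survives when the law may prescribe public lotteries. With two followers, an optimal law need not exist, but the optimal reward is computable: for every $\varepsilon>0$, one can construct an exact equilibrium that comes within $\varepsilon$ of it. With three followers, no algorithm can tell an optimal reward of $0$ from one of $1$. For three followers, we also show that the existence of an equilibrium with at least a given reward is $\Sigma^1_1$-complete, and that the existence of an optimal one is $\Sigma^1_1$-hard. The negative results hold for ordinary mixed strategies as well. They imply that the constrained existence of mixed Nash equilibria is $\Sigma^1_1$-hard in turn-based five-player mean-payoff games without chance moves.

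## 1 Introduction

Political equilibria [8], also known as leader equilibria, describe a player who can write the rules of a game. This *dictator* must make obedience worthwhile for her *followers*, but may bind herself to moves that she would rather not make. Gupta and Schewe motivate the concept with bimatrix games, in one of which the best rule is randomised. Their theory for mean-payoff games, however, concerns pure strategies.

*Can a law-maker still find her best law when the law may prescribe lotteries?*

She has good reason to want them. In Figure 1 of [8], a follower can end the game with payoff $0$, or let the dictator choose between the payoffs $(-1,2)$ and $(1,1)$, where his payoff is listed first. Her best pure law promises $(1,1)$. A fair lottery between the two outcomes also keeps him in the game, and raises her reward from $1$ to $3/2$.

**Results.** Our main result determines the number of followers up to which the optimal reward can be approximated. With two followers, we construct laws that are exact equilibria and lose at most $\varepsilon$. The obstacle is that a law can trade ever smaller amounts between the followers for arbitrarily long. We show that such trading can be compressed at little cost. Approximation is unavoidable here: the optimum need not be attained, and it is undecidable whether a given reward can be secured.

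With three followers, approximation is impossible. Moreover, the decision problem that is NP-complete for pure strategies [8] becomes $\Sigma^1_1$-complete, and thus lies outside the arithmetical hierarchy.

The algorithm uses public lotteries at the followers' vertices, too. The negative results need lotteries only at the dictator's own vertices.

**Related Work.** Ummels and Wojtczak [14] proved that mixed Nash equilibria with payoff constraints are undecidable in deterministic turn-based games with 14 players. Das et al. [5] need five players, but use chance moves. Gupta et al. [7] remark that the result of [14] extends to leader equilibria, and therefore keep to pure strategies. Our constructions give undecidability with four players and $\Sigma^1_1$-hardness with five, without chance moves. Brice, Henzinger and Thejaswini [4] give an approximation algorithm for stopping games, which relaxes the equilibrium condition by $\varepsilon$. We keep this condition exact.

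Laws with lotteries correspond to the Stackelberg extensive-form correlated equilibria of Bošanský et al. [3], who build on Letchford and Conitzer [9]. Zhang, Cheng and Conitzer [15] compute them in polynomial time for one follower and a finite horizon. The convex hull recursion in Section 3.6 comes from this line of work.

We also borrow promised payoffs from Abreu, Pearce and Stacchetti [1], accumulating Lagrange multipliers from Marcet and Marimon [10], and exit threats from [14]. Monniaux [12] has used a parabola to protect a simulation against convex combinations.

## 2 Preliminaries

A *multi-player mean-payoff game* (MMPG) is a finite directed graph with an initial vertex, in which every vertex has an owner and a successor, and every edge has a rational reward for each player. The payoff $r_i$ of player $i$ is the limit inferior of his average reward along the play. We write $\mathrm{val}_i(v)$ for the value at $v$ of the zero-sum game of $i$ against all other players. Both sides have optimal positional strategies in this game [6].

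A *law* assigns to every history of draws and moves a probability distribution on the edges leaving the current vertex. In each round, an edge is drawn in public, and the owner of the vertex then moves. The dictator always obeys the draw. The law is a *political equilibrium*, or just an equilibrium, if no follower can raise his expected payoff by disobeying while the others obey. Its *outcome* is the distribution on plays under obedience. The *optimal reward* $\mathrm{opt}$ is the supremum of the dictator's expected payoff over all equilibria.

The reward and punish principle of [8] carries over.

**Lemma 1.** *A distribution on plays is the outcome of an equilibrium if, and only if, $\mathbb E[r_i\mid hv']\ge \mathrm{val}_i(v)$ for every history $hv'$ of positive probability in which $h$ ends in a vertex $v$ of a follower $i$.*

*Proof.* After seeing the draw $v'$, follower $i$ can still secure $\mathrm{val}_i(v)$, so the condition is necessary. Conversely, draw according to the distribution until a follower first disobeys, and then prescribe the optimal strategy of his opponents. Disobeying at the draw $hv'$ replaces $\mathbb E[r_i\mid hv']$ by at most $\mathrm{val}_i(v)$. □

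In particular, the continuation of an equilibrium outcome after a history of positive probability is again an equilibrium outcome. A political or Nash equilibrium in ordinary mixed strategies also satisfies the condition, since a follower can react to his own coin as he would to a draw.

A *sink* is a vertex whose only edge is a loop. We identify it with its payoffs. A *veto* with *threshold* $\theta$ is a vertex at which a follower can either go on or move to a sink that pays him $\theta$. In an equilibrium, his conditional payoff at every veto reached is at least $\theta$. Conversely, if followers choose only at vetoes, then a law that prescribes no veto and meets these thresholds is an equilibrium. It is also an ordinary mixed profile in which only the dictator mixes. All equilibria constructed in Sections 3.1–3.4 are of this kind.

We write $x$, $y$ and $z$ for the payoffs of Follower 1, Follower 2 and the dictator. For a law, these letters denote expectations.

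## 3 Optimal laws

We will show that

1. optimal equilibria need not exist with two followers (Theorem 1),
2. the optimal reward cannot be approximated with three followers (Theorem 2),
3. the decision problem is $\Sigma^1_1$-complete with three followers (Theorem 3), and
4. the optimal reward can be approximated with two followers (Theorem 4).

### 3.1 Optimal laws need not exist

The *amplifier* is a cycle through the following four vertices, starting at the first:

- a veto of Follower 2 with threshold $0$;
- a dictator vertex with exits to the sinks $C_1=(1,-2)$ and $C_3=(1,1)$;
- a veto of Follower 1 with threshold $0$;
- a dictator vertex with an exit to the sink $C_2=(-2,1)$.

The pairs are $(x,y)$. Vetoes and the endless play pay $(0,0)$. Call an equilibrium *proper* if it almost surely ends in $C_1$, $C_2$ or $C_3$.

**Lemma 2.** *Every equilibrium of the amplifier has $x,y\ge0$, and every proper one has $x+y>0$. There are proper equilibria with $y=0$ and $x$ arbitrarily small.*

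*Proof.* The first veto gives $y\ge0$. All exits before the veto of Follower 1 pay him at least $0$, so $x\geq0$.

Suppose that a proper equilibrium has $x=y=0$. As $x=0$, it uses neither $C_1$ nor $C_3$ in the first round. As $y=0$, it does not use $C_2$ either. It therefore returns to the start with $x=y=0$, and by induction never exits. This is a contradiction.

Now let the successive exits $C_1,C_2,C_1,\dots,C_1$ have weights $3\cdot2^i$ for $i=0,\dots,2n$, followed by $C_2$ with weight $2\cdot4^n$ and $C_3$ with weight $4\cdot4^n$. Normalise the weights to probabilities. At each veto, the remaining exits pay its owner $0$ on average, except at the last one, where they pay $1$. The result is $y=0$ and $x=1/(4^{n+1}-1)$. □

Give the dictator $1$ in $C_1$ and $C_2$, and $0$ on all other plays. Then $z\le(2-x-y)/3$ on every play, with equality exactly in $C_1,C_2,C_3$. By Lemma 2, the reward $2/3$ is approached but not attained.

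**Theorem 1.** *There is an MMPG with two followers that has no optimal political equilibrium.* □

### 3.2 Simulating counter machines

In this subsection, there are two followers, and only sinks have non-zero rewards. We put $u=x+y$ and $w=x+y+z$, and write payoffs as $\langle u,y,w\rangle$. Let $g_v(s)$ be the supremum of $w+su$ over the equilibria from $v$. Note that $z=w-u$. The slope $s$ will serve as a register.

**The gadget.** A gadget has two continuations $A$ and $B$, and rational parameters $\beta\ne0$, $0<p<1$, $|e|<1$ and $0<k<q$, where $q=(1-p)/2$. Put
$$a=\frac{k-q}{1-q},\qquad b=\frac q{1-q},\qquad D=1+e-a,\qquad o=qe+(1-\beta)k .$$
Thus $-1<a<0<b<1$. The gadget is a path through six vertices.

1. $v_1$ is a veto of Follower 2 with threshold $0$.
2. At $v_2$, the dictator may exit to $S_1=\langle e,-1,0\rangle$, where $x=a+D$.
3. $v_3$ is a veto of Follower 1 with threshold $a$.
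4. At $v_4$, she may exit to $S_2=\langle a+D/\beta-1,-1,0\rangle$, where $x=a+D/\beta$.
5. $v_5$ is a veto of Follower 2 with threshold $b$.
6. At $v_6$, she moves to $A$ or $B$.

The veto sinks have $u=0$ and $w=-100$. We require that all equilibria from $A$ have $y\ge0$, and that all equilibria from $B$ have $y\ge1$. In a *raised* gadget, one reads $y-1$ for $y$ and $x+1$ for $x$ throughout, including in the next two lemmas. This leaves $u$ and $w$ unchanged.

**Lemma 3.** *Let the play continue from $A$ and $B$ with payoffs $\langle u_A,0,w_A\rangle$ and $\langle u_B,1,w_B\rangle$. Put $\bar u=pu_A+qu_B$ and $\xi=\beta(k-\bar u)/D$, and assume $0\le\xi\le q$. Leaving through $S_1,S_2,A,B$ with probabilities $q-\xi,\xi,p,q$ meets the three thresholds and pays $\langle\beta\bar u+o,\,0,\,pw_A+qw_B\rangle$.*

*Proof.* Follower 2 expects $b$ at $v_5$, and $q-q=0$ at $v_1$. The excess of $x$ over $a$, summed over the exits after $v_3$, is
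$$\xi D/\beta+\bar u-q-(1-q)a=0.$$
Hence $u=x=a+(q-\xi)D=\beta\bar u+o$ at $v_1$. □

**Lemma 4.** *Let $g_A(\beta s)\le c_A+\eta$ and $g_B(\beta s)\le c_B+\eta$, where $\eta\ge0$. Assume that*
$$c=pc_A+qc_B+os,$$
$$\alpha_1=es-c,\qquad \alpha_2=(\beta-1)s,\qquad \alpha_3=(c_A-c-a\alpha_2)/b,\qquad \alpha_4=c_B-c_A$$
*are all non-negative, and that $\alpha_2<100$. Then $g_{v_1}(s)\le c+\eta$.*

*If moreover $\eta=0$ and $\alpha_1,\alpha_3,\alpha_4>0$, then an equilibrium with $w+su=c$ leaves the gadget through each of $A$, $B$ and $\{S_1,S_2\}$ with positive probability. Its continuations from $A$ and $B$ attain $c_A$ and $c_B$.*

*Proof.* Substituting the definitions gives $\alpha_1+\alpha_3+\alpha_4=\alpha_2$. Let $[\,\cdot\,]$ indicate that a vertex is reached in the current pass through the gadget, and consider the random variable
$$J=w+su+\alpha_1y+\alpha_2(x-a)[v_3]+\alpha_3(y-b)[v_5]+\alpha_4\big(y[A]+(y-1)[B]\big).$$
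In an equilibrium, each term added to $w+su$ has non-negative expectation. We bound $J$ for each way of leaving the gadget.

- In $S_1$ and in $S_2$, we have $J=es-\alpha_1=c$.
- After $A$, we have $J=w+\beta su+c-c_A$, and after $B$, we have $J=w+\beta su+c-c_B$. Both have conditional expectation at most $c+\eta$.
- In a veto sink, we have $J\le\alpha_2-100<c$.

This proves the bound.

In the case of equality, there is no veto, the continuations that occur attain their bounds, and the added terms have expectation $0$. Thus Follower 2 expects $0$ at $v_1$, and he expects $b$, $0$ and $1$ at those of $v_5$, $A$ and $B$ that are reached. As he gets $-1$ in $S_1$ and $S_2$, and $0<b<1$, all three events have positive probability. □

**The machines.** We use machines with one register $N$, initially $1$, and transitions $(\ell,m,M,\ell')$ with $2\le m\le7$ and $M\subseteq\{2,\dots,35\}$. Such a transition leads from $(\ell,N)$ to $(\ell',mN)$. It is *enabled* if $mN$ lies in the set $M^*$ of products of elements of $M$, which includes $1$.

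These machines simulate nondeterministic two-counter machines step by step. The number $2^i3^j5^{i'}7^{j'}$ represents the counters $i-j$ and $i'-j'$, and the pairs $(m,M)$ are as follows.

| | increment | decrement if positive | test for zero |
|---|---|---|---|
| first counter | $2,\{2,3,5,7\}$ | $3,\{2,5,6,7\}$ | $6,\{5,6,7\}$ |
| second counter | $5,\{2,3,5,7\}$ | $7,\{2,3,5,35\}$ | $6,\{2,3,35\}$ |

A state without transitions receives one with $M=\emptyset$, which is never enabled.

**The game.** Each state $\ell$ is a dictator vertex, and the game starts in the initial state. From $\ell$, she can enter a *step* gadget for each transition $(\ell,m,M,\ell')$. Each transition also has a *turn* gadget. For each set $M$, there is a dictator vertex $T_M$, from which she can move to the sink $\langle\frac16,1,-\frac1{12}\rangle$ or enter a *test* gadget for any $m\in M$. Turn and test gadgets are raised.

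| | $\beta$ | $p$ | $e$ | $k$ | $o$ | $A$ | $B$ |
|---|---|---|---|---|---|---|---|
| step | $\frac1m$ | $\frac13$ | $-\frac16$ | $\frac{qm}{6(m-1)}$ | $0$ | $\ell'$ | its turn gadget |
| turn | $-1$ | $\frac{3m^2-1}{300}$ | $-\frac16$ | $\frac q6$ | $\frac q6$ | $T_M$ | $\langle\frac16,2,0\rangle$ |
| test | $m$ | $\frac1{m^2}$ | $\frac16$ | $\frac{q(m+1)}{6(m-1)}$ | $-\frac{qm}6$ | $T_M$ | $\langle\frac16,2,0\rangle$ |

The requirements on $A$ and $B$ hold because every gadget begins with a veto of Follower 2. We always have $D\ge5/6$. Put $\kappa=1/3600$.

**Lemma 5.** *For every $N\geq1$, every equilibrium from a state satisfies $w-u/N\le\kappa/N^2$. Call it $N$-tight if equality holds. If an $N$-tight equilibrium next enters the step gadget of $(\ell,m,M,\ell')$ with positive probability, then this transition is enabled at $N$, both $\ell'$ and $\{S_1,S_2\}$ are reached with positive probability, and the continuation from $\ell'$ is $mN$-tight.*

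*Proof.* *Tests.* For $s>0$, let $G(s)=\max(0,g_{T_M}(s))$. All plays from $T_M$ have $w\le0$ and $u\le1/6$, so $G(s)\le s/6$. For $s\le2$, apply Lemma 4 to a test gadget with $c_A=G(ms)$ and $c_B=ms/6$. Then $c=c_A/m^2$. The hypotheses hold because $c\le s/6$, $c\le c_A\le c_B$ and $\alpha_2\le68$. Hence
$$G(s)\le\max\Big(0,\ \frac{2s-1}{12},\ \max_{m\in M}\frac{G(ms)}{m^2}\Big).$$
For $s>2$, we have $G(s)\le s/6<s^2/12$. Induction on the number of doublings needed to exceed $2$ now gives $G(s)\le s^2/12$, with equality only if $1/s\in M^*$.

*Turns.* Let $0<\tau\le1$. Apply Lemma 4 with $s=-\tau$, $c_A=G(\tau)$ and $c_B=\tau/6$. Here $c=pc_A\le c_A\le\tau/6$, so the hypotheses hold. At the entry of the turn gadget, we get
$$g(-\tau)\le pG(\tau)\le(3m^2-1)\kappa\tau^2,$$
with equality throughout only if $1/\tau\in M^*$.

*Steps.* Take $s=-1/N$, $c_A=\kappa/(mN)^2$ and $c_B=(3m^2-1)c_A$. Then $c=\kappa/N^2$. As $a\le-1/3$ and $\alpha_2\geq1/(2N)$, both $\alpha_1$ and $b\alpha_3$ are at least $1/(6N)-c>0$. Also, $\alpha_4>0$.

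Let $\eta(N)$ be the maximum of $0$ and all differences $g_\ell(-1/N)-\kappa/N^2$. Lemma 4 gives $\eta(N)\le\max_m\eta(mN)$. Since $w\le0$ and $u$ is bounded, $\eta(N)=O(1/N)$. Iterating gives $\eta=0$. The remaining claims follow from the equality case of Lemma 4 and the bound for turns at $\tau=1/(mN)$. □

**Lemma 6.** *The game has an equilibrium with $z\ge\kappa$ if, and only if, the machine has an infinite run.*

*Proof.* Such an equilibrium is $1$-tight, and repeated use of Lemma 5 gives an infinite run.

Conversely, follow an infinite run and use Lemma 3 in every gadget. For $K\in M^*$, induction on a factorisation of $K$ gives the payoff $\langle\frac1{6K},1,-\frac1{12K^2}\rangle$ from $T_M$. Indeed, a test gadget divides $u_A$ by $m$ and $w_A$ by $m^2$, and
$$0\le\xi=\frac{(m+1)/6-u_A}{mD}\le\frac14<q .$$
A turn gadget has $0\le\xi=pu_A/D\le1/10<q$. It therefore pays $u=-2(3m^2-1)\kappa/K$ and $w=-(3m^2-1)\kappa/K^2$.

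Assign the nominal payoff $\langle-2\kappa/N,0,-\kappa/N^2\rangle$ to each configuration $(\ell,N)$ of the run. In its step gadget, take $K=mN$ and the nominal payoff of the next configuration. Then $\bar u=-2m\kappa/N$ and $0\le\xi\le(\frac19+14\kappa)/(2D)<q$, and Lemma 3 returns the nominal payoff of $(\ell,N)$.

The difference between true and nominal payoffs is bounded, and at each configuration it is one third of the difference at the next. So it vanishes. All thresholds are thus met, and $z=w-u=\kappa$ at the start. □

As halting is undecidable for two-counter machines [11], it is undecidable for two followers whether an equilibrium with $z\ge\kappa$ exists.

### 3.3 Approximability

One further follower turns this exact question into a gap. Give him the old payoffs of the dictator, and a single veto with threshold $\kappa$ before the game starts. The dictator keeps her vertices. She now receives $0$ after this veto and $1$ on every other play.

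If the machine has an infinite run, Lemma 6 gives an equilibrium with reward $1$. Otherwise, every equilibrium continuation pays the new follower less than $\kappa$, so every equilibrium prescribes his veto with probability $1$.

**Theorem 2.** *For MMPGs with three followers, no algorithm distinguishes $\mathrm{opt}=0$ from $\mathrm{opt}=1$.* □

### 3.4 $\Sigma^1_1$ completeness

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a run that visits its initial state infinitely often [2]. Call such a run *recurrent*, and *mark* the transitions that leave the initial state.

We extend the game of Section 3.2 by a different third follower, with payoff $x_3$. He has a veto with threshold $0$ before every state, whose sink is $\langle0,0,-100\rangle$. Each unmarked step will cost him an arbitrarily small but positive amount, and only marked steps can repay him.

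**Marked steps.** In the step gadget of a marked transition, $S_1$ and $S_2$ pay $x_3=1$.

**Unmarked steps.** In the other step gadgets, we replace each of $S_1$ and $S_2$ by a *soft sink*. It begins with a veto of Follower 1 that pays $(0,0)$. The dictator then chooses between a sink $(-1,0)$ and a copy of the amplifier. All these pairs are relative to the payoffs $(x^0,y^0)$ of the replaced sink, and the dictator's rewards are chosen so that $w=0$. The third follower gets $0$ in the sink $(-1,0)$, he gets $-(x-x^0)-(y-y^0)$ in $C_1,C_2,C_3$, and he gets $-1$ on all other plays of the soft sink.

Everywhere else, $x_3=0$.

Every equilibrium of a soft sink has $x\ge x^0$ and $y\ge y^0$. It also has $x_3<0$: this holds in the amplifier by Lemma 2, and the sink $(-1,0)$ cannot have probability $1$. Conversely, mixing a proper equilibrium from Lemma 2 with the sink $(-1,0)$ gives $x=x^0$ and $y=y^0$, with $x_3$ arbitrarily close to $0$.

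Lemma 5 remains valid. On $S_1$ and $S_2$, the variable $J$ of Lemma 4 has the form $w+\lambda x+\mu y+\text{const}$ with $\lambda,\mu\le\beta s$, and $\beta s<0$ in a step gadget. Its conditional expectation in a soft sink is therefore at most $c$, with equality only if $y=y^0$. The new vetoes respect the bounds and are never used by tight equilibria.

Consider an $N$-tight equilibrium from one of the new vetoes. Suppose that it almost surely enters no marked step gadget. By Lemma 5, it reaches a soft sink with positive probability, so $x_3<0$, which violates the threshold. Hence it enters a marked step gadget with positive probability. By Lemma 5, this yields a finite run that ends with a marked transition and leads to another tight equilibrium. Starting from $z\ge\kappa$ and repeating, we obtain a recurrent run.

Conversely, given a recurrent run, play as in Lemma 6. In a soft sink $d$ steps before the next marked step, ensure $x_3\ge-6^{-d}$. Such a step is reached with $3^d$ times the probability of the marked step, and $\sum_{d\ge1}3^d6^{-d}=1$. So each marked step repays the unmarked steps before it, and all new thresholds are met.

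**Theorem 3.** *For MMPGs with three followers, the existence of a political equilibrium that pays the dictator at least a given rational is $\Sigma^1_1$-complete. The existence of an optimal political equilibrium is $\Sigma^1_1$-hard.*

*Proof.* We have just shown hardness of the first problem. For membership, guess the probabilities of all histories. The conditions of Lemma 1 and the bound on the reward are arithmetical in this guess. Indeed, the integral of $r_i$ over a cylinder is the supremum over $n$ of the infimum over $n'\geq n$ of the integral of the least average reward at the times $n,\dots,n'$.

For the second problem, let the dictator initially choose between the game above and the game of Theorem 1, scaled to have optimal reward $\kappa$. Then $\mathrm{opt}=\kappa$, and it is attained exactly when there is a recurrent run. □

The transformation of Section 3.3 also applies to the game for recurrent runs. The equilibria with reward $1$ are then Nash equilibria, as $1$ is the dictator's highest payoff.

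**Corollary 1.** *The existence of a mixed Nash equilibrium that pays a given player $1$ is undecidable for MMPGs with four players, and $\Sigma^1_1$-hard for MMPGs with five players.* □

### 3.5 What can be promised to two followers

From now on, there are two followers. Subdivide every edge into two edges with the same rewards, which preserves payoffs. If $v$ is the midpoint of an edge leaving a vertex $v'$ of Follower $i$, let $H_v$ be the half-plane of pairs $(x,y)$ whose $i$-th coordinate is at least the *threshold* $\mathrm{val}_i(v')$. Its boundary is the *line* of $v$. For all other vertices, let $H_v=\mathbb R^2$. Let $n$ be the number of vertices, and let $W\ge1$ bound the absolute values of the rewards.

The *promise* at a history is the conditional expectation of $(x,y)$. A distribution on plays is *stable* if its promise lies in $H_v$ at every history of positive probability that ends in $v$. By Lemma 1, we have to optimise over stable distributions. A play is stable if the distribution concentrated on it is.

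The conditional payoffs converge almost surely to the payoff of the play, by Lévy's theorem. For a stable distribution, the limit of the promises lies in $H_v$ for every $v$ that is visited infinitely often. Thus
$$\text{almost every play of a stable distribution has a stable suffix.}\tag{1}$$

Stable plays are described by the linear programs of [8]. Take a set $Q$ of vertices and a strongly connected set $S\subseteq Q$ that is reachable from $v$ within $Q$. Consider the polytope of circulations on $S$ of total weight $1$ whose payoffs meet all thresholds in $Q$. Each of them gives the edge frequencies of a play within $Q$ [8, Theorem 3]. Conversely, an accumulation point of the edge frequencies of a stable play is such a circulation, and its payoffs dominate those of the play componentwise. From the extreme points of these polytopes, we compute a finite set $\mathcal T_v\subset\mathbb Q^3$ of payoffs of stable plays from $v$, such that the payoff of every stable play from $v$ is dominated by a point of $\mathrm{conv}\,\mathcal T_v$.

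Let $F_v$ be the convex set of pairs that are dominated by the initial promise of a stable distribution from $v$.

**Lemma 7.** *Each $F_v$ is closed and has finitely many extreme points. They are algebraic and can be computed, together with stable distributions that achieve them.*

*Proof.* Let $\bar F_v$ be the closure of $F_v$, and let $E_v$ be the convex hull of the sets $\bar F_{v'}$ for the successors $v'$ of $v$. Each of these sets is the downward closure of a compact convex set. We have $\bar F_v\subseteq E_v$, and every point of $E_v$ in the interior of $H_v$ lies in $\bar F_v$. The extreme points of $\bar F_v$ are limits of promises and lie in $H_v$.

Let $P$ be an extreme point of $\bar F_{v_0}$ for some vertex $v_0$. Let $U$ be the set of vertices reachable from $v_0$ along paths on which $P$ is extreme in every $\bar F_v$. Call $(v_0,P)$ *grounded* if, for some $v\in U$,

- (a) $P$ is the $(x,y)$-part of a point of $\mathcal T_v$, or
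- (b) $P$ is not extreme in $E_v$.

*Claim.* The pair is grounded if $P$ is exposed in $\bar F_{v_0}$ and, in addition, $P$ lies on no line or all sets $\bar F_v$ are polyhedra.

Suppose not. As (b) fails, every successor $v'$ of a vertex in $U$ with $P\in\bar F_{v'}$ belongs to $U$. As (a) fails, $P$ is not dominated by the $(x,y)$-part of any point of $\mathrm{conv}\,\mathcal T_v$ for $v\in U$. Choose a closed ball around $P$ that contains no pair so dominated, and that misses $\bar F_{v'}$ for all successors $v'\notin U$ of vertices in $U$.

Start with a weight vector $\omega$ that exposes $P$ in $\bar F_{v_0}$, that is, whose unique maximiser is $P$. Its entries are positive. Whenever a play reaches $v\in U$, we update $\omega$ so that it exposes $P$ in $E_v$, and hence in $\bar F_{v'}$ for the successors $v'\in U$.

If $P$ is not on the line of $v$, then $\bar F_v$ and $E_v$ agree near $P$, and we keep $\omega$. Otherwise, say that the line is vertical. The ratios $\omega_1/\omega_2$ that expose $P$ in the polyhedron $E_v$ form a non-empty open interval. The current ratio is below its upper end, because an edge of $E_v$ that leaves $P$ to the right lies in $\bar F_v$. If the ratio is outside the interval, we raise $\omega_1$ until it reaches a point of the interval that is fixed for $v$. Horizontal lines are symmetric.

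Let $P_t$ be the promise at time $t$ of a stable distribution from $v_0$, and stop when it first leaves the ball. Before then, the play stays in $U$. An update cannot increase $\omega\cdot(P-P_t)$, since $P_t\in H_v$ and $P$ is on the line of $v$. So this quantity is a non-negative supermartingale. The weights only grow and have finitely many ratios, so its value on stopping is at least a positive constant that does not depend on the distribution. If $P_0$ is close enough to $P$, then with positive probability we never stop. By (1), some stable play from a vertex of $U$ then pays the followers a pair in the ball. This contradiction proves the claim.

If $P$ lies on no line, (b) is impossible. Moreover, a line contains at most one extreme point of a downward closed convex set. By the claim, $\bar F_v$ therefore has at most $K=n+\sum_{v'}|\mathcal T_{v'}|$ exposed points. These are dense among the extreme points [13, Theorem 18.6], so $\bar F_v$ is a polyhedron. A second use of the claim shows that all pairs are grounded.

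From a pair $(v_0,P)$, move along a shortest path in $U$ to a vertex $v$ as in (a) or (b). In case (a), follow the stable play. In case (b), $P$ is dominated by a convex combination of extreme points of $E_v$. These differ from $P$, and each is extreme in some $\bar F_{v'}$. Draw the next pair accordingly. The labels $P$ form a submartingale with finitely many values in each coordinate, so almost surely they change only finitely often. The process therefore almost surely ends in case (a), and its true promises dominate its labels. It is stable, and hence $F_v=\bar F_v$.

This process is a Markov chain on at most $nK$ pairs $(v,P)$ with $P\in H_v$. Each pair is either final as in (a), or moves along edges of the game to pairs whose average label dominates $P$. A final pair is reachable from every pair. Conversely, each label of any such chain lies in the corresponding $F_v$. These conditions are first-order over the reals, so quantifier elimination computes the sets $F_v$ and suitable chains. □

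### 3.6 Short laws suffice

Let $\mathcal T_v^+$ consist of $\mathcal T_v$ and the *fallback* points $(P,-W)$, for the extreme points $P$ of $F_v$. Every promise in $F_v$ can be met by a lottery over fallback points, at a cost of at most $2W$ to the dictator.

A *scheme* is a finite tree whose inner nodes are labelled with vertices. The children of a node labelled $v$ are inner nodes labelled with successors of $v$, or leaves labelled with points of $\mathcal T_v^+$. The leaves have positive masses that sum to $1$. The mass and the promise of a node are the total mass and the average $(x,y)$ of the leaves below it. We require that the promise of a node labelled $v$ lies in $H_v$.

A scheme defines a stable distribution with at least its payoffs. It remains a scheme if we replace a subtree by a scheme with the same root label, the same mass and a promise that is at least as high.

The payoffs of schemes from $v$ with at most $N$ inner nodes per branch form a polytope $X_v^N$. We have $X_v^0=\emptyset$ and
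$$X_v^{N+1}=\mathrm{conv}\Big(\mathcal T_v^+\cup\bigcup_{v\to v'}X_{v'}^N\Big)\cap(H_v\times\mathbb R).\tag{2}$$
Let $V_N$ be the largest $z$ in this polytope for the initial vertex. It is a computable algebraic number, and $V_N\le\mathrm{opt}$.

**Lemma 8.** *$V_N$ converges to $\mathrm{opt}$.*

*Proof.* For $P\in F_v$, let $f_v(P)$ be the largest $z$ such that $(P,z)$ is dominated by a point of $\mathrm{conv}\,\mathcal T_v^+$. This function is bounded and polyhedral, and thus continuous on $F_v$. Cutting off a stable distribution at time $t$ gives a scheme with reward $\mathbb E f_{v_t}(P_t)$, where $v_t$ and $P_t$ are the current vertex and promise. For almost every play, with payoff $(P,z)$, we have $P_t\to P$, and (1) gives $f_{v_t}(P)\ge z$ for large $t$. Fatou's lemma completes the proof. □

It remains to bound the speed of convergence. We start with a combinatorial lemma.

**Rearranging payments.** A *route* consists of a walk, an initial *account* in $\mathbb R^2$, and *parcels* in $\mathbb R^2$, each placed at a position of the walk other than the last. The account at a position is the initial account minus the parcels placed at earlier positions. Some vertices are *critical* for a coordinate. The route is *solvent* if that coordinate of the account is non-negative at every visit to such a vertex.

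A *rearrangement* is a solvent route with the same end vertices, initial account and parcels, which visits no new vertex and places every parcel at the same vertex as before.

**Lemma 9.** *Suppose that a solvent route can be cut into pieces of length at most $2n$, such that the account at every inner cut is non-positive and lies on a coordinate axis. Then it has a rearrangement whose length is bounded by a computable function of $n$.*

*Proof.* The *type* of a cut is its vertex and its axis, chosen arbitrarily for the account $0$. There are at most $2n$ types. By induction, we construct a bound $L_j$ for routes with $j$ types, starting with $L_0=2n$.

Split the route at the cuts of one type, and rearrange each part to length at most $L_{j-1}$. We obtain a prefix, a sequence of closed walks, and a suffix. Keep the first and the last traversal of each distinct closed walk. Delete every other traversal, and move its parcels to the corresponding positions of one of these two, as follows.

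Let $\Delta_t$ be the change of the account during the first $t$ steps of a deleted traversal, and let $\Delta$ be its total change. Since the traversal starts and ends on the same axis, $\Delta\ge0$ or $\Delta\le0$. Move its parcels to the first traversal if $\Delta\geq0$, and to the last otherwise.

At the surviving positions in between, this adds $\Delta\ge0$ or $-\Delta\ge0$ to the account, respectively. At position $t$ of the receiving traversal, it adds $\Delta_t$ or $\Delta_t-\Delta\ge\Delta_t$. The deleted traversal was solvent and started from a non-positive account, so $\Delta_t$ is non-negative in every coordinate that is critical at position $t$. The effects of different deletions add up, and the result is therefore solvent.

We can take $L_j=\big(2+2(n+1)^{L_{j-1}}\big)L_{j-1}$. □

**Lemma 10.** *Given the game and a rational $\varepsilon>0$, one can compute an $N$ with $V_N\ge\mathrm{opt}-\varepsilon$.*

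*Proof.* A *corner* is an intersection of a vertical and a horizontal line. Let $e_1,e_2$ be the unit vectors. By Lemma 7, we can compute a rational $\rho>0$ with two properties:

- distinct thresholds of the same follower differ by at least $3\rho$;
- if $O$ is a corner and $O+de_i\in F_v$ for some $d>0$, then $O+2\rho e_i\in F_v$.

We start with a scheme that attains $V_{N'}$ for an arbitrary $N'$, and shorten it.

*Forks.* An extreme point of (2) is either an extreme point of the convex hull, or the point where an edge of the hull crosses the boundary of $H_v\times\mathbb R$. We may therefore assume that every inner node has one child or is a *fork*. The promise of a fork lies on the line of its vertex, and it has two children whose promises lie strictly on opposite sides of this line. After removing cycles, unbranched paths have at most $n$ inner nodes.

A *link* is the path from a fork to a next fork below it. It is *short* if their promises differ by less than $\rho$ in both coordinates, and *long* otherwise. The promises along a random branch form a martingale in $[-W,W]^2$, whose squared increments sum to at most $8W^2$ in expectation. So the expected number of long links is at most $8W^2/\rho^2$.

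*Chains.* The two forks of a short link have perpendicular lines. Their promises are within $\rho$ of the corner $O$ of these lines, and the lower promise differs from $O$. At most one short link leaves the lower fork: otherwise both its children, and so the fork itself, would also lie on the other line through $O$.

The forks at the lower ends of short links thus form disjoint paths, which we call *chains*. Each chain stays within $\rho$ of one corner and alternates between its two lines. A fork outside the chains is the topmost fork or ends a long link, and every chain follows such a fork. Hence the forks outside the chains have total mass at most $R=1+8W^2/\rho^2$, and so have the first forks of the chains.

*Shortening a chain.* Fix a rational $\delta\in(0,1)$, and put $\gamma=\rho\delta/W$. Scale the first fork of the chain to mass $1$, and translate its corner to the origin. Its *spine* is the path from its first fork to its last fork of mass at least $\delta$. Every threshold on the spine is either $0$, in which case its vertex is critical, or at most $-3\rho$.

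Regard each subtree that hangs off the spine as a parcel, namely its mass times its promise. A spine node *carries* the parcels at or below it, and its account is their sum. If its threshold is $\theta$, its *slack* is the relevant coordinate of its account minus $\theta$ times its mass. We have to keep all slacks non-negative. At non-critical thresholds, they are at least $2\rho\delta$.

For each coordinate $i$ in which some fork of the spine has a positive promise, take the last such fork. Its promise is $de_i$ with $d>0$. By the choice of $\rho$, we can attach to it a *reserve*: fallback leaves of total mass $\delta$ whose average promise is at least $2\rho e_i$. A reserve reduces no slack. While it is carried, all slacks for coordinate $i$ are at least $2\rho\delta$.

Mark a link of the spine if its upper fork has a reserve, or if the cumulative mass of the original parcels passes a multiple of $\gamma$ at this fork. There are at most $1/\gamma+2$ marked links. In each maximal *block* of unmarked links, the parcels have total mass at most $\gamma$. Apply Lemma 9 to each block, leaving the reserves out of the account:

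- If no reserve is carried, cut at all forks. Their accounts are non-positive and lie on the axes.
- If a reserve for $x$ is carried, set all $x$-coordinates to $0$ and cut at the forks on the horizontal line. The account is $0$ there. If only a reserve for $y$ is carried, proceed symmetrically.

The constraints that this ignores had slack at least $2\rho\delta$. The parcels carried at a new visit to a vertex differ from those carried at an old visit in the same block by mass at most $\gamma$. So the slack changes by at most $2W\gamma=2\rho\delta$, and these constraints still hold. The number of nodes on the new spine has a computable bound $L(\delta)$.

If the chain continues below the spine, replace the subtree at its next fork by fallback leaves. This subtree has mass less than $\delta$. Finally, rescale the subtree at the first fork to mass $1$. Its promise has not decreased. This is clear for a non-positive coordinate. A positive coordinate $d<\rho$ has a reserve, and $(d+2\rho\delta)/(1+2\delta)\ge d$. The dictator has lost at most $6W\delta$ per unit of mass.

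*The whole scheme.* Treat the chains from the top down. The parcels that we keep are only moved and scaled down, so their chains keep their form and do not gain mass. The total loss is at most $6WR\delta$, and the expected number of inner nodes on a branch is now at most $R(2n+L(\delta))+n$. Replace what lies below depth $N$ by fallback leaves. Markov's inequality gives
$$V_N\ \ge\ V_{N'}-6WR\delta-\frac{2W\big(R(2n+L(\delta))+n\big)}{N}.$$
The error does not depend on $N'$. By Lemma 8, it suffices to choose first $\delta$ and then $N$ so that it is at most $\varepsilon$. □

Computing a scheme that attains $V_N$, and adding the punishments of Lemma 1, we obtain:

**Theorem 4.** *Given an MMPG with at most two followers and a rational $\varepsilon>0$, one can compute $\mathrm{opt}$ to within $\varepsilon$, and construct a political equilibrium with public lotteries that pays the dictator at least $\mathrm{opt}-\varepsilon$.* □

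## 4 Discussion

The boundary between two and three followers has a geometric explanation. The promises to two followers lie in a plane, where each threshold contributes only one extreme point. A dictator can therefore end a long law early and still honour every promise exactly. A third follower can be given the payoff that encodes a computation, so that it becomes undecidable whether a promise can be honoured at all.

Two questions remain open. Our bound in Lemma 9 is non-elementary, and we do not know the complexity of approximation with two followers. Moreover, Theorem 4 uses the convexity that public lotteries provide. We do not know whether it holds for ordinary mixed strategies.
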